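# HOW MANY NORMAL LAWS DETERMINE THE QUADRATIC RISK OF RIDGE REGRESSION?

Claude

*Autonomous unpublished manuscript*

$1^o$ A population whose linear forms have bounded fourth moments is cut into $K$ strata, and each stratum is replaced by a normal law with the same mean and covariance. For large samples and proportional dimension, we prove that the best strata change the risks of generalized ridge regressions by a quantity of exact worst-case order $(\ln K)^{-1/4}$. The error is measured uniformly over responses with bounded fourth moment, linear contractions of the predictors, and ridge parameters $t\in[0,1]$.

$2^o$ For isotropic predictors of length $O(\sqrt n)$, we find the error of every particular stratification. Up to constant factors and terms vanishing with the sample size, it is the square root of the variance of quadratic forms within the strata.

$3^o$ In the same regime, we show that $K$-component normal mixtures not coming from strata have worst-case error at least of order $1/\ln K$, provided they have the correct mean and covariance and bounded fourth moments. The exact exponent for this wider class is left open.

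Let $\mathbf x\in\mathbb R^n$ be a vector of predictors and $y$ a response, both centered, with

$$\sup_{|\mathbf e|=1}\mathbf E(\mathbf e^T\mathbf x)^4\le1,\qquad \mathbf E\,y^4\le1.\tag{1}$$

Other finite bounds reduce to these by a change of units. No linear model is assumed. The matrix $\Sigma=\operatorname{cov}\mathbf x$ has $\|\Sigma\|\le1$, and $\mathbf E|\mathbf x|^4\le n^2$.

Take a sample of size $N\ge4$ and put $\lambda=n/N$. Let $C$ be the sample covariance matrix of $\mathbf x$ and $\widehat{\mathbf g}$ the sample covariance of $\mathbf x$ and $y$, both with divisor $N$. Put $H(t)=(I+tC)^{-1}$. The generalized ridge regression of Serdobolskii [1] has coefficients

$$\widehat{\mathbf k}=\int tH(t)\widehat{\mathbf g}\,d\eta(t),\qquad \widehat l=\bar y-\widehat{\mathbf k}^T\bar{\mathbf x}.$$

Here $\eta$ is a signed measure on $[0,\infty)$ of variation at most one, with $\eta_3=\int t^3|d\eta|<\infty$. The quadratic risk is $\mathbf E(y-\widehat{\mathbf k}^T\mathbf x-\widehat l)^2$ for a new observation. We write $R(L,\eta)$ for this risk when $\mathbf x$ is replaced by $L\mathbf x$, where $L$ is a non-random $n\times n$ matrix with $\|L\|\le1$. This covers unequal penalties and subsets of predictors.

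The theory in [1] rests on two separate parameters. One bounds the moments. The other, $\gamma$, is the largest variance of the forms

$$q_\Omega=\mathbf x^T\Omega\mathbf x/n,\qquad \Omega=\Omega^T,\quad\|\Omega\|\le1,$$

and it must be small for the remainder terms to be small. A random scale factor shows that (1) does not make $\gamma$ small. We ask how far (1) makes it small *within strata*.

A *stratification* is a measurable function $\xi=\xi(\mathbf x)$ with at most $K$ values. Its quadratic variance is

$$\gamma(\xi)=\sup_\Omega\ \mathbf E\min\{1,\ (q_\Omega-\mathbf E(q_\Omega|\xi))^2\}.\tag{2}$$

The same matrix $\Omega$ is used in all strata. The *normal version* $(\tilde{\mathbf x},\tilde y)$ of the population is obtained by replacing the law of $(\mathbf x,y)$ in each stratum by the normal law, possibly degenerate, with the same mean and covariance. Its risks are denoted by $\tilde R$. Define

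$$\mathcal E(\xi)=\sup_{y,L,\eta}|R(L,\eta)-\tilde R(L,\eta)|,\qquad \mathcal E_K=\sup_{\text{laws of }\mathbf x}\ \inf_\xi\ \mathcal E(\xi).$$

The suprema are subject to (1), and in this definition $\eta$ is supported on $[0,1]$. Our main result, Theorem 4, gives the order of $\mathcal E_K$. The lower bounds use the freedom to choose $L$; we make no such claim for $L=I$ alone.

Concentration of quadratic forms also underlies more recent risk formulas [2, 3] and local laws [4]. For isotropic vectors, Yaskov [5] proved it necessary and sufficient for the Marchenko–Pastur law to hold for all projections. The closest comparisons with normal mixtures are those of Seddik et al. [6] and Dandi et al. [7]; see also the conditional equivalence for random features in [8]. In these works the hidden structure is supplied by the model. Here the strata have to be found, and the subject is their number.

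Our upper bound follows the idea of weak regularity of Frieze and Kannan [9] and of Eldan's decompositions of measures [10]. Conlon and Fox [11] proved the corresponding lower bound for graphs. Our lower bounds need a different construction, because conditional covariance matrices must be positive and must respect (1). We take it from the Gaussian states of fermions.

Below, $a$ denotes numerical constants, which may change from line to line, and $\mathbf e$ is a non-random unit vector.

### Strata with a Small Quadratic Variance

LEMMA 1. *Let $\mathbf f$ be a random vector in $\mathbb R^r$ with $\mathbf E|\mathbf f|^2\le r\mu$. There are a function $\xi=\xi(\mathbf f)$ with at most $32^r$ values and a vector $\widehat{\mathbf f}$ depending only on $\xi$ such that*

$$\mathbf P(\xi=0)\le4^{-r},\qquad \sup_{\mathbf e}\mathbf E\,(\mathbf e^T(\mathbf f-\widehat{\mathbf f}))^2\operatorname{ind}(\xi\ne0)\le2\mu.$$

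Proof. We may take $\mu=1$. Put $\xi=0$ when $|\mathbf f|^2>4^rr$. Otherwise round $\mathbf f$ towards zero on a fine grid, obtaining a finitely valued $\mathbf f^*$ with $|\mathbf f^*|\le|\mathbf f|$ and $|\mathbf f-\mathbf f^*|\le1/4$.

Let $\mathbf v$ be a value of $\mathbf f^*$, taken with probability $p_{\mathbf v}$. Let $h_{\mathbf v}$ be the least of $1,2,4,\dots,2^r$ that is not less than $|\mathbf v|/\sqrt r$. Then $h_{\mathbf v}^2\le1+4|\mathbf v|^2/r$, so $\sum p_{\mathbf v}h_{\mathbf v}^2\le5$.

Round the coordinates of $\mathbf v$ at random, independently and without bias, to adjacent multiples of $h_{\mathbf v}$. Call the result $\mathbf v'$. The integer vector $\mathbf v'/h_{\mathbf v}$ has $\ell_1$-norm at most $2r$. There are at most $2^r\binom{3r}{r}\le14^r$ such vectors, and hence at most $(r+1)14^r$ possible results in all. Moreover,

$$\sum_{\mathbf v}p_{\mathbf v}\,\mathbf E(\mathbf v-\mathbf v')(\mathbf v-\mathbf v')^T\preceq\tfrac54I.\tag{3}$$

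We remove the randomness by the Shapley–Folkman lemma [12]. It states that, in dimension $D$, a point of a sum of convex hulls of finite sets has a representation in which all but $D$ summands belong to the sets themselves. Apply it to (3) with $D=r(r+1)/2$. This selects a non-random $\mathbf v'$ for all but $D$ values $\mathbf v$. For those values put $\mathbf v'=\mathbf v$, which can only decrease the sum.

Let $\widehat{\mathbf f}$ be the vector assigned to $\mathbf f^*$, and let $\xi\ne0$ record it. There are at most $(r+1)14^r+D+1\le32^r$ values. The error is at most $(\sqrt5/2+1/4)^2<2$. □

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the quadratic form $A\mapsto\mathbf E(\mathbf x^TA\mathbf x)^2/n$ on symmetric matrices with the Hilbert–Schmidt inner product. We continue this sequence by zeros.

THEOREM 1. *Under (1), for each $r\ge1$ there is a stratification with at most $32^r$ strata and*

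$$\gamma(\xi)\le\frac6r\sum_{j\le r}\mu_j+4^{-r}\le\frac7{\sqrt r}.$$

*In particular, for each $K\ge2$ one can achieve $\gamma(\xi)\le a/\sqrt{\ln K}$.*

Proof. Put $W=\mathbf x\mathbf x^T/\sqrt n$. Then $q_\Omega=\langle W,\Omega/\sqrt n\rangle$, and $\Omega/\sqrt n$ has Hilbert–Schmidt norm at most one. Apply Lemma 1 to the projection $\mathbf f$ of $W$ on the first $r$ eigenvectors, with $\mu=r^{-1}\sum_{j\le r}\mu_j$.

On $\{\xi\ne0\}$, the function $\langle\widehat{\mathbf f},\Omega/\sqrt n\rangle$ of $\xi$ approximates $q_\Omega$ with mean square error at most $2\mu_{r+1}+4\mu\le6\mu$. The conditional mean does no worse. The remaining stratum contributes at most $4^{-r}$ to (2).

Finally, for an independent copy $\mathbf x'$,

$$\sum_j\mu_j^2=\mathbf E(\mathbf x^T\mathbf x')^4/n^2\le\mathbf E|\mathbf x'|^4/n^2\le1.$$

Hence $\mu\le r^{-1/2}$. For $K<32$ use $\gamma(\xi)\le1$. □

### Passing to the Normal Version

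**Remark 1.** A normal variable satisfies $\mathbf EZ^4\le3(\mathbf EZ^2)^2$, whatever its mean. So the normal version satisfies (1) with 3 in place of 1.

Consider any mixture of at most $K$ normal laws with these bounds. Let $\xi$ be its label, $p_\nu$ its weights, and $A_\nu=\mathbf E(\tilde{\mathbf x}\tilde{\mathbf x}^T|\xi=\nu)$. Then

$$p_\nu\|A_\nu\|^2\le3,\qquad\sum p_\nu(\operatorname{tr}A_\nu)^2\le3n^2,\qquad\mathbf E\operatorname{var}(\tilde q_\Omega|\xi)\le6\sqrt K/n.\tag{4}$$

The first two bounds follow from Jensen's inequality. For the third, the variance of $\tilde{\mathbf x}^T\Omega\tilde{\mathbf x}$ in component $\nu$ is at most $2\operatorname{tr}A_\nu^2$. By the Schwarz inequality, $\sum p_\nu\|A_\nu\|\operatorname{tr}A_\nu\le3\sqrt K\,n$.

We treat the constant term as one more coordinate and put $\mathbf w=(\mathbf x,1)$. Take $N-1$ independent observations, each from the population or from its normal version. For $t>0$ define

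$$G_t=\Big(N^{-1}\sum\mathbf w_m\mathbf w_m^T+\operatorname{diag}(I/t,0)\Big)^{-1},\quad\mathbf b_t=G_tN^{-1}\sum\mathbf w_my_m,\quad Y=1+N^{-1}\sum y_m^2.$$

LEMMA 2. *There is a random variable $\Lambda\ge1$ with $\mathbf E\Lambda^3Y\le a(1+\lambda)^3$ such that, for all $t>0$,*

$$\|G_t\|\le\kappa_t,\qquad|\mathbf b_t|^2\le\kappa_tY,\qquad\text{where }\kappa_t=12(1+t)\Lambda.$$

Proof. Choose three disjoint groups of at least $N/6$ observations, with predictor means $\bar{\mathbf x}_1,\bar{\mathbf x}_2,\bar{\mathbf x}_3$. Put $\Lambda=1+\min_i|\bar{\mathbf x}_i|^2$. For $\mathbf b=(\mathbf k,l)$ and each $i$,

$$\mathbf b^TG_t^{-1}\mathbf b\ge|\mathbf k|^2/t+(\mathbf k^T\bar{\mathbf x}_i+l)^2/6,\qquad|\mathbf b|^2\le(1+2|\bar{\mathbf x}_i|^2)|\mathbf k|^2+2(\mathbf k^T\bar{\mathbf x}_i+l)^2.$$

This bounds $\|G_t\|$. The Schwarz inequality gives $\mathbf b_t^TG_t^{-1}\mathbf b_t\le Y$, which bounds $|\mathbf b_t|$.

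Expanding the fourth power gives $\mathbf E|\bar{\mathbf x}_i|^4\le a\lambda^2$. The groups are independent, so

$$\mathbf E\Lambda^6\le\prod_i\mathbf E(1+|\bar{\mathbf x}_i|^2)^2\le a(1+\lambda)^6.$$

Together with $\mathbf EY^2\le a$, this proves the lemma. □

THEOREM 2. *Under (1), for every stratification with at most $K$ strata and all $L,\eta$,*

$$|R(L,\eta)-\tilde R(L,\eta)|\le a(1+\eta_3)(1+\lambda)^4\varepsilon,\qquad\varepsilon=\sqrt{\gamma(\xi)+\sqrt K/N}.$$

Proof. The vector $L\mathbf x$ satisfies (1), and its quadratic forms are forms in $\mathbf x$ of no larger norm. Since $\xi$ serves below only as a label, we may take $L=I$.

Let $\mathbf b(t)$ consist of the slope $tH(t)\widehat{\mathbf g}$ and its constant term, computed from the whole sample. Let $\eta^*$ be $\eta$ plus the atom at zero that makes the total mass one. Then $(\widehat{\mathbf k},\widehat l)=\int\mathbf b(t)\,d\eta^*(t)$.

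For non-random $\mathbf b,\mathbf b'$ put $\mathcal L(\mathbf b,\mathbf b')=\mathbf E(y-\mathbf b^T\mathbf w)(y-\mathbf b'^T\mathbf w)$. This function is the same for both populations, and

$$R=\iint\mathbf E\,\mathcal L(\mathbf b(t),\mathbf b(u))\,d\eta^*(t)\,d\eta^*(u).$$

It suffices to show that the integrand changes by at most $a(1+t)^3(1+\lambda)^4\varepsilon$ for $0<u\le t$. Zero arguments follow by dominated convergence.

We use Lindeberg's replacement of one observation at a time, as Yaskov [5] does for spectra. Condition on the other $N-1$ observations and write $\kappa=\kappa_t$. Adding $(\mathbf w,y)$ gives

$$\mathbf b(t)=\mathbf b_t+\frac{\Delta_tG_t\mathbf w}{N(1+\varphi_t)},\qquad\Delta_t=y-\mathbf b_t^T\mathbf w,\quad\varphi_t=\mathbf w^TG_t\mathbf w/N.$$

Put $\Xi=\mathbf E\mathbf w\mathbf w^T$, so that $\|\Xi\|\le1$. Put also $\mathbf v_t=\Xi\mathbf b_t-\mathbf E\mathbf wy$ and $\psi=\mathbf w^TG_t\Xi G_u\mathbf w/(\kappa N)$. The increment of $\mathcal L$, multiplied by $N$, is

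$$\frac{\Delta_t\,\mathbf v_u^TG_t\mathbf w}{1+\varphi_t}+\frac{\Delta_u\,\mathbf v_t^TG_u\mathbf w}{1+\varphi_u}+\frac{\kappa\Delta_t\Delta_u\,\psi}{(1+\varphi_t)(1+\varphi_u)}.\tag{5}$$

The vector $\Phi=(\varphi_t,\varphi_u,\psi)$ lies in the convex cone $\varphi_t,\varphi_u\ge0$, $\psi^2\le\varphi_t\varphi_u$. Each term of (5) has the form $P\cdot F(\Phi)$, with the following properties.

- $P$ is a product of two affine forms in $(\mathbf x,y)$. By Lemma 2, its $L^2$-norm is at most $a\kappa^2Y$ in either population.
- On the cone, $F$ and its partial derivatives are bounded by one.

The vector $\bar\Phi=\mathbf E(\Phi|\xi)$ also lies in the cone. Both $\bar\Phi$ and $\mathbf E(P|\xi)$ depend only on the first two moments in the strata. Hence $\mathbf E\,PF(\bar\Phi)$ is the same for the two populations.

Each coordinate of $\Phi$ has the form $\kappa(\lambda q_\Omega+2\mathbf h^T\mathbf x/N)+\text{const}$, with $\|\Omega\|\le1$ and $|\mathbf h|\le1$. Use (2) for the original population and (4) for the normal version. In both cases, the $L^2$-norm of $\min(1,|\Phi-\bar\Phi|)$ is at most $a\kappa(1+\lambda)\varepsilon$.

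Thus one replacement changes the conditional mean of $\mathcal L$ by at most $a\kappa^3Y(1+\lambda)\varepsilon/N$. Average by Lemma 2 and sum over the $N$ replacements. □

### Two Responses with the Same Normal Version

The next theorem shows that $\sqrt{\gamma(\xi)}$ cannot be improved for any bounded isotropic population. It is a quantitative counterpart, for regression and for strata, of the necessity theorem in [5].

THEOREM 3. *Let $\mathbf x$ satisfy (1), with $\Sigma=\varsigma I$ and $|\mathbf x|^2\le Bn$ almost surely. Put $t=1/(12+12B\lambda)$. For every stratification there are a contraction $L$ and responses $y_+,y_-$ satisfying (1) with the following property. The two populations have the same normal version, while their ridge risks with parameter $t$ satisfy*

$$R_+-R_-\ge\varsigma\lambda t^2\sqrt{\gamma(\xi)}/8-a(1+\lambda)^2/N.$$

Proof. Write $[\phi]=(\mathbf E\operatorname{var}(\phi|\xi))^{1/2}$. Let $\Omega$ maximize $[q_\Omega]$ over $0\preceq\Omega\preceq I$, and call the maximum $\omega$. Splitting into positive and negative parts gives $[q_D]\le2\|D\|\omega$ for every symmetric $D$. In particular $\omega\ge\sqrt{\gamma(\xi)}/2$. We may assume $\omega>0$.

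Put $U=(q_\Omega-\mathbf E(q_\Omega|\xi))/\omega$. Then

$$\mathbf EU^2=1,\qquad\mathbf EUq_\Omega=\omega,\qquad|\mathbf EU\phi|\le[\phi].$$

With an independent fair sign $\zeta$, define $y_\pm=\zeta\sqrt{\max(\pm U,0)}$. Since $\mathbf E(U|\xi)=0$, these responses have the same first two joint moments with $\mathbf x$ in every stratum.

Take $L=\Omega^{1/4}$ and $\mathbf z=L\mathbf x$, and compute $H=H(t)$ from $\mathbf z_1,\dots,\mathbf z_N$. Averaging over the signs gives

$$R_+-R_-=\frac{\varsigma t^2}N\,\mathbf E\,U_1|LH(\mathbf z_1-\bar{\mathbf z})|^2+\frac1N\,\mathbf E\,U_1\big(1-t\bar{\mathbf z}^TH(\mathbf z_1-\bar{\mathbf z})\big)^2.\tag{6}$$

Let $\bar{\mathbf z}'$ and $C'$ be the mean and covariance matrix of the other observations, with divisor $N$ in $C'$. Put $H'=(I+tC')^{-1}$, $\mathbf d=\mathbf z_1-\bar{\mathbf z}'$ and $\rho=1-1/N$. Then $C=C'+\rho\mathbf d\mathbf d^T/N$, and

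$$H(\mathbf z_1-\bar{\mathbf z})=\frac{\rho H'\mathbf d}{1+\rho t\,\mathbf d^TH'\mathbf d/N}.$$

As $\bar{\mathbf z}=\bar{\mathbf z}'+\mathbf d/N$, the last bracket in (6) is at most $2+|\bar{\mathbf z}'^TH'\mathbf z_1|+|\bar{\mathbf z}'|^2$ in absolute value. Conditioning on the other observations bounds the second term of (6) by $a(1+\lambda)^2/N$.

The first term is $\varsigma t^2\rho^2\,\mathbf E\,U_1F(\alpha,\beta)$, where

$$F=\frac{\alpha}{(1+\rho t\beta)^2},\qquad\alpha=|LH'\mathbf d|^2/N,\qquad\beta=\mathbf d^TH'\mathbf d/N.$$

The partial derivatives of $F$ are bounded by one on $0\le\alpha\le\beta$. We may therefore replace $\mathbf d$ by $\mathbf z_1$, with error at most $a(1+\lambda)/N$.

After this replacement, $\alpha=\lambda q_{D_1}$ and $\beta=\lambda q_{D_2}$. The matrices $D_1=LH'L^2H'L$ and $D_2=LH'L$ are positive contractions independent of $\mathbf x_1$. Both forms lie in $[0,B\lambda]$, where the partial derivatives of $F-\alpha$ are at most $2tB\lambda$ in absolute value. Hence, given the other observations,

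$$[F-\alpha]\le4tB\lambda^2\omega.$$

For $Q=I-H'$ we have $\mathbf EQ\preceq t\,\mathbf EC'\preceq tI$ and $QL^2Q\preceq Q$. It follows that $\|\mathbf ED_1-\Omega\|\le3t$. Therefore

$$\mathbf E\,U_1F\ge\lambda\omega(1-6t-4tB\lambda)\ge\lambda\omega/2.$$

Since $\rho^2\ge1/2$, the theorem follows. □

Thus no formula based on the first two moments of the strata can be more accurate than half of this gap.

### An Extremal Population and the Exact Order of the Error

To match Theorem 1, we need about $d^2$ nearly independent quadratic forms, each of variance about $1/d$, in a population satisfying (1). The matrices $A$ below are, up to normalization, fermionic Gaussian states, written in the standard Pfaffian form [13]. Second moments of overlaps of random pure states of this kind were studied in [14]. We use mixed states and bound the moment directly.

Fix $d\ge1$. Put $r=d(2d-1)$ and $\delta=(80d)^{-1/2}$. Let $n_1$ be a multiple of $2^{d+1}$, and let $\tau$ denote the trace divided by the order of the matrix.

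LEMMA 3. *There are a random sign vector $\epsilon=(\epsilon_{ij})_{1\le i<j\le2d}$, non-random real symmetric $n_1\times n_1$ matrices $\Gamma_{ij}$ with $\Gamma_{ij}^2=I$, and a real symmetric matrix $A=A(\epsilon)$ such that:*

$1^o$ *each value of $\epsilon$ has probability at most $2^{1-r}$, and $\mathbf E\epsilon_{ij}=0$;*

$2^o$ *$0\preceq A\preceq2^dI$, $\ \mathbf EA=I$, $\ \tau(A)=1$, and $\tau(\Gamma_{ij}A)=\delta\epsilon_{ij}$;*

$3^o$ *$\mathbf E(\mathbf e^TA\mathbf e)^2\le4$ for every $\mathbf e$;*

$4^o$ *$\tau(\exp\sum h_{ij}\Gamma_{ij})\le\exp(|\mathbf h|^2/2)$ for every $\mathbf h\in\mathbb R^r$.*

Proof. Let $\chi_1,\dots,\chi_{2d}$ be anticommuting Hermitian involutions of order $2^d$. For a set $S$ of indices, let $\chi_S$ be their product in increasing order. If $S$ is non-empty and of even size, then $\chi_S$ anticommutes with its factors, so $\tau(\chi_S)=0$.

Put $\Gamma_{ij}=\mathrm i\chi_i\chi_j$. For a real antisymmetric matrix $J$ of order $2d$, define

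$$A=\sum_{|S|\text{ even}}\mathrm i^{|S|/2}\operatorname{Pf}(J_S)\chi_S.$$

This is the image of the exterior exponential of the two-form $\mathrm iJ$ under the usual basis-independent identification of the exterior and Clifford algebras. In an orthonormal basis that reduces $J$ to $2\times2$ blocks with entries $\pm\sigma_k$, we obtain

$$A=\prod_{k=1}^d(I+\mathrm i\sigma_k\chi'_{2k-1}\chi'_{2k}).$$

The $\chi'_k$ satisfy the same relations as the $\chi_k$, and the factors commute. Thus $A$ is Hermitian, and $0\preceq A\preceq2^dI$ whenever $\|J\|\le1$. The definition gives $\tau(A)=1$ and $\tau(\Gamma_{ij}A)=J_{ij}$.

The same reduction, applied to $\mathbf h$, writes the trace in $4^o$ as $\prod\cosh\sigma_k$ with $\sum\sigma_k^2=|\mathbf h|^2$. This proves $4^o$.

Now take $J_{ij}=\delta\epsilon_{ij}$, at first with independent fair signs. Distinct matchings give orthogonal monomials in $\epsilon$. For a standard normal $g$, we therefore have

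$$\mathbf E\operatorname{Pf}(J_S)\operatorname{Pf}(J_T)=\operatorname{ind}(S=T)\,\mathbf E(\delta g)^{|S|}.$$

The matrices $\chi_k\otimes\chi_k$ are commuting Hermitian involutions. Consequently,

$$\mathbf E\,A\otimes A=\mathbf E\prod_{k=1}^{2d}(I+\mathrm i\delta g\,\chi_k\otimes\chi_k),$$

$$\|\mathbf E\,A\otimes A\|\le\mathbf E(1+\delta^2g^2)^d\le(1-2d\delta^2)^{-1/2}\le2.\tag{7}$$

For unit vectors $\mathbf u,\mathbf v$, Hoeffding's inequality gives $\mathbf P(\mathbf u^TJ\mathbf v>1/2)\le e^{-10d}$. A $1/4$-net with at most $9^{2d}$ points then yields $\mathbf P(\|J\|>1)\le9^{4d}e^{-10d}<1/2$.

From now on condition on $\|J\|\le1$. This at most doubles probabilities and expectations of non-negative variables. The conditional law is unchanged when one row and the same column of $J$ change sign. Hence every Pfaffian with $S\ne\emptyset$ has mean zero, which gives $\mathbf E\epsilon_{ij}=0$ and $\mathbf EA=I$.

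Finally, tensor all matrices with an identity matrix and regard $\mathbb C^{n_1/2}$ as $\mathbb R^{n_1}$. If $\mathbf e$ corresponds to the complex vector $\psi$, then

$$(\mathbf e^TA\mathbf e)^2=(\psi\otimes\psi)^*(A\otimes A)(\psi\otimes\psi).$$

So $3^o$ follows from (7). □

For large $n$, let $n_1$ be the largest multiple of $2^{d+1}$ not exceeding $n-r-1$. Given $\epsilon$, construct $\mathbf x$ from independent fair signs $\zeta$ as follows.

- The first $n_1$ coordinates form the vector $\frac12\sum_k\zeta_k\sqrt{\alpha_k}\,\mathbf e_k$, where $\alpha_k,\mathbf e_k$ are the eigenvalues and orthonormal eigenvectors of $A$.
- The next $r+1$ coordinates are $x_0=\zeta_0/2$ and $x_{ij}=\zeta_{ij}\sqrt{1+\epsilon_{ij}}/2$.
- The remaining coordinates are independent signs divided by 2.

We call this the *population of order $d$*. Extend $\Gamma_{ij}$ by zeros and write $q_{ij}=q_{\Gamma_{ij}}$. Direct calculation gives

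$$\mathbf E(q_{ij}|\epsilon)=\frac{n_1}{4n}\,\delta\epsilon_{ij},\qquad\operatorname{var}(q_{ij}|\epsilon)\le4^d/n.\tag{8}$$

LEMMA 4. *The population of order $d$ satisfies (1), with $\Sigma=I/4$ and $|\mathbf x|^2\le n$. If $K\le e^{r/8}/4$ and $n\ge n_0(d)$, every stratification with at most $K$ strata has $\gamma(\xi)\ge\delta^2/400$.*

Proof. The statements about $\Sigma$ and $|\mathbf x|$ follow from Lemma 3. Split $\mathbf e=(\mathbf e',\mathbf e'')$ after the first $n_1$ coordinates. The fourth moment of a sum of signs is at most three times its squared variance, so

$$\mathbf E(\mathbf e^T\mathbf x)^4\le\tfrac3{16}\mathbf E(\mathbf e'^TA\mathbf e'+2|\mathbf e''|^2)^2\le\tfrac34.$$

Let $\widehat\epsilon_{ij}$ be the sign of $\mathbf E(q_{ij}|\xi)$, chosen arbitrarily at zero. The vector $\widehat\epsilon$ takes at most $K$ values. By Hoeffding's inequality and Lemma 3, the probability that $\epsilon$ is within Hamming distance $r/4$ of one of them is at most $2Ke^{-r/8}\le1/2$. Hence $\mathbf P(\widehat\epsilon_{ij}\ne\epsilon_{ij})\ge1/8$ for some pair $(i,j)$.

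For large $n$, (8) gives $\mathbf P(\epsilon_{ij}q_{ij}\ge\delta/5)\ge15/16$. With probability at least $1/16$ both events occur, and then $|q_{ij}-\mathbf E(q_{ij}|\xi)|\ge\delta/5$. □

THEOREM 4. *Let $n/N\to\lambda_*\in(0,\infty)$. There are positive constants $c_1,c_2$, depending only on $\lambda_*$, such that for each $K\ge2$ and all sufficiently large $N$,*

$$c_1(\ln K)^{-1/4}\le\mathcal E_K\le c_2(\ln K)^{-1/4}.$$

Proof. The upper bound follows from Theorems 1 and 2. The strata chosen there depend only on the law of $\mathbf x$.

For the lower bound, take the least $d$ with $d(2d-1)\ge8\ln(4K)$. Then $d\le a\sqrt{\ln K}$. By Lemma 4, every stratification of the population of order $d$ has $\gamma(\xi)\ge a/\sqrt{\ln K}$ for large $n$. Apply Theorem 3 with $\varsigma=1/4$ and $B=1$, and use $\mathcal E(\xi)\ge(R_+-R_-)/2$. □

Equivalently, for small $\varepsilon_0$ the number of strata needed for limiting accuracy $\varepsilon_0$ in the worst case is $\exp(\Theta(\varepsilon_0^{-4}))$.

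### Normal Mixtures Not Generated by Strata

A mixture might reproduce the risks without resembling any partition of the population. To bound this possibility, we examine the effect of a large, heavily penalized block of predictors.

LEMMA 5. *Let $u,y$ be centered scalars, and let $\mathbf z$ be a centered vector of dimension at most $n$, uncorrelated with both. Suppose that $y$ and the unit linear forms in $(u,\mathbf z)$ have fourth moments at most 3. For $0<\theta\le1$ put*

$$s=(1+\theta|\mathbf z|^2/N)^{-1},\qquad k_0=\frac{\mathbf Euy}{1+\mathbf Eu^2},\qquad\Delta_0=y-k_0u.$$

*The ridge regression of $y$ on $(u,\sqrt\theta\,\mathbf z)$ with $t=1$ has risk*

$$R=\mathbf E\Delta_0^2+\frac{2k_0}{1+\mathbf Eu^2}\,\mathbf E(1-s)u\Delta_0+O(\theta^2+N^{-1/2}).$$

*The implied constant depends only on an upper bound for $\lambda$.*

Proof. All terms are bounded, so we may assume that $\theta$ is small. Put $\mathbf v=(u,1,y)$, $T_0=\mathbf E\mathbf v\mathbf v^T$ and $T=\mathbf Es\mathbf v\mathbf v^T$. Then $\|T-T_0\|=O(\theta)$.

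Let $Z$ and $V$ have rows $\mathbf z_m^T$ and $\mathbf v_m^T$. Minimize the ridge criterion over the coefficient $\beta$ of $\sqrt\theta\,\mathbf z$. What remains is $\mathbf c^T\widehat T\mathbf c+k^2$, where

$$\mathbf c=(-k,-l,1),\qquad\widehat T=V^TWV/N,\qquad W=(I+\theta ZZ^T/N)^{-1}.$$

The minimizing $\beta$ satisfies $|\beta|\le\sqrt\theta\,|Z^TV\mathbf c/N|$.

Let $D=\operatorname{diag}(s_m)$, and let $M$ be the off-diagonal part of $ZZ^T/N$. Then

$$W=D-\theta DMD+\theta^2DMWMD,\qquad\|W\|\le1.$$

For a coordinate $\phi$ of $\mathbf v$, the vector $s\phi\mathbf z$ has covariance matrix of norm at most 3. Its mean is $-\mathbf E(1-s)\phi\mathbf z$, which has length $O(\theta)$ by Hölder's inequality. We consider the three parts of $\widehat T$ in turn.

- The matrix $V^TDV/N$ equals $T$ up to $O(N^{-1/2})$ in $L^2$.
- An entry of $V^TDMDV/N$ has the form $N^{-2}\sum_{m\ne m'}(s\phi\mathbf z)_m^T(s\phi'\mathbf z)_{m'}$. Its mean is $O(\theta^2)$ and its variance is $O(1/N)$.
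- For a column $\boldsymbol\phi$ of $V$, independence gives $\mathbf E|MD\boldsymbol\phi|^2/N=\mathbf E\big(\mathbf z_1^TN^{-1}\sum_{m>1}s_m\phi_m\mathbf z_m\big)^2=O(1)$.

Thus $\mathbf E\|\widehat T-T\|=O(\theta^2+N^{-1/2})$. The event $\|\widehat T-T_0\|>1/2$ has probability of this order.

Off that event, the minimizing $(k,l)$ is a smooth function of $\widehat T$, bounded together with its first two derivatives. The prediction error is $\mathbf E(y-ku-l)^2$, with the coefficients held fixed, plus $\theta\beta^T(\operatorname{cov}\mathbf z)\beta$. The last term contributes $O(\theta^2)$, because $\mathbf E\|Z^TV/N\|^2=O(1)$.

On the exceptional event, the prediction error is at most

$$a\Big(1+N^{-1}\sum y_m^2\Big)\big(1+\bar u^2+|\bar{\mathbf z}|^2\big).$$

Both factors have bounded means and variances $O(1/N)$. So this event also contributes $O(\theta^2+N^{-1/2})$.

We may therefore compute $(k,l)$ from $T$. The normal equations give

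$$l=O(\theta),\qquad k-k_0=-\frac{\mathbf E(1-s)u\Delta_0}{1+\mathbf Eu^2}+O(\theta^2).$$

Since $\mathbf Eu\Delta_0=k_0$ and $\mathbf E\Delta_0=0$, the result follows. □

The next estimate is an entropy argument of the kind used for quantum random access codes [15].

LEMMA 6. *For every mixture in Remark 1, some pair $(i,j)$ satisfies*

$$\mathbf E\tilde q_{ij}^2\le3\ln(K+1)/r+6\sqrt K/n.$$

Proof. Restrict $A_\nu$ to the first $n_1$ coordinates. Put $\alpha_\nu=\tau(A_\nu)$ and $\mathbf f_\nu=(\tau(\Gamma_{ij}A_\nu))_{i<j}$. Components with $\alpha_\nu=0$ may be ignored. Jensen's inequality and statement $4^o$ of Lemma 3 give

$$\exp(\mathbf h^T\mathbf f_\nu/\alpha_\nu)\le(\|A_\nu\|/\alpha_\nu)\exp(|\mathbf h|^2/2).$$

Take $\mathbf h=\mathbf f_\nu/\alpha_\nu$ and put $\pi_\nu=p_\nu\alpha_\nu^2/3$. As in (4), $\sum\pi_\nu\le1$ and $\|A_\nu\|^2/\alpha_\nu^2\le1/\pi_\nu$. Hence

$$\sum_\nu p_\nu|\mathbf f_\nu|^2\le3\sum_\nu\pi_\nu\ln(1/\pi_\nu)\le3\ln(K+1).$$

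Average over the $r$ pairs and add the variance bound in (4). □

THEOREM 5. *Let $n/N\to\lambda_*\in(0,\infty)$ and $K\ge2$. For all sufficiently large $N$ there is a population satisfying (1) with the following property. Take any mixture of at most $K$ normal laws on $\mathbb R^{n+1}$ that has the same mean and covariance matrix and satisfies (1) with 3 in place of 1. Then, for some contraction $L$, the two ridge risks with $t=1$ differ by at least $c/\ln K$. Here $c>0$ depends only on $\lambda_*$.*

Proof. Take the population of order $d$, with $d$ to be chosen, and put $y=x_0$. Given the mixture, select $(i,j)$ by Lemma 6.

Let $\Pi_\pm$ be the orthogonal projections on the eigenspaces of $\Gamma_{ij}$ with eigenvalues $\pm1$. Put

$$u=(x_0+x_{ij})/\sqrt2=\mathbf e^T\mathbf x,\qquad\mathbf z_\pm=\Pi_\pm\mathbf x,\qquad L_\pm=\mathbf e\mathbf e^T+\sqrt\theta\,\Pi_\pm.$$

Regression on $L_\pm\mathbf x$ is regression on $(u,\sqrt\theta\,\mathbf z_\pm)$. Lemma 5 applies to both populations, with $\mathbf Eu^2=1/4$ and $k_0=1/(5\sqrt2)$. Also $|\mathbf z_+|^2-|\mathbf z_-|^2=nq_{ij}$.

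In the original population $|\mathbf x|^2\le n$, so $s_--s_+=\theta\lambda q_{ij}+O(\theta^2)$. Given $\epsilon$, the variables $q_{ij}$ and $u\Delta_0$ are independent, and

$$\mathbf E(u\Delta_0|\epsilon)=(8-\epsilon_{ij})/(40\sqrt2).$$

By (8), for fixed $d$,

$$R(L_+)-R(L_-)=-\theta\lambda_*\delta/1000+O(\theta^2)+o(1).$$

In the mixture, $|s_--s_+|\le\theta\lambda|\tilde q_{ij}|$. Lemmas 5 and 6 and the Schwarz inequality give

$$|\tilde R(L_+)-\tilde R(L_-)|\le a\theta\lambda_*\sqrt{\ln(K+1)}/d+O(\theta^2)+o(1).$$

The constants in $O(\theta^2)$ depend only on $\lambda_*$, and the terms $o(1)$ are uniform over the mixtures.

Recall that $\delta^2=1/(80d)$. Choose $d=\lceil a'\ln K\rceil$, with a numerical constant $a'$ so large that the first term of the last bound is at most $\theta\lambda_*\delta/2000$. Then take $\theta$ to be a small multiple of $\delta$, the multiple depending only on $\lambda_*$. The two differences of risks now disagree by at least a constant times $\delta^2$. One of $L_+,L_-$ gives the assertion. □

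The normal versions from Theorems 1 and 2 belong to the class in Theorem 5. For that class, the logarithm of the number of components needed for limiting accuracy $\varepsilon_0$ therefore lies between constant multiples of $\varepsilon_0^{-1}$ and $\varepsilon_0^{-4}$.

### Special cases

**Example 1.** Let $K=1$. Then $\gamma(\xi)$ is, apart from truncation and a numerical factor, the parameter $\gamma$ of [1]. Theorem 2 compares the population with a single normal law, with error of order $\sqrt{\gamma+1/N}$. It does not need the mixed eighth moment assumed in [1]. Theorem 3 shows that the square root is exact for each isotropic population with $|\mathbf x|^2\le Bn$, up to the terms in $N$.

**Example 2.** Suppose that (1) holds and that the law of $\mathbf x$ is invariant under changes of sign of individual coordinates. The form $\mathbf E(\mathbf x^TA\mathbf x)^2/n$ then splits into its restrictions to diagonal and off-diagonal matrices. The first has trace $\sum\mathbf Ex_i^4/n\le1$. The second has norm at most $2/n$. Theorem 1 gives

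$$\gamma(\xi)\le a(1/\ln K+1/n),$$

and the limiting error is $O((\ln K)^{-1/2})$. So the exponent $1/4$ cannot be attained by populations that have this symmetry in some orthonormal basis.

**Example 3.** Bounded second moments are not enough for Theorem 1. Let $\mathbf x$ be uniform on the $2n$ vectors $\pm\sqrt n\,\mathbf e_i$, so that $\Sigma=I$. Let $\Omega$ be diagonal with independent fair signs. For any stratification, the average over $\Omega$ of $\mathbf E(\mathbf E(q_\Omega|\xi))^2$ is

$$\sum_\nu p_\nu\sum_i\mathbf P(i|\xi=\nu)^2\le K/n.$$

Since $|q_\Omega|=1$, we obtain $\gamma(\xi)\ge(1-K/n)/4$. No number of strata independent of the dimension makes this quantity small.

### References

[1] V. Serdobolskii, *Multivariate Statistical Analysis: A High-Dimensional Approach*, Kluwer, 2000, Chapter VIII.

[2] C. Cheng, A. Montanari, Dimension free ridge regression, arXiv:2210.08571.

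[3] T. Misiakiewicz, B. Saeed, A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.

[4] Z. Fan, R. Ma, E. Paquette, Z. Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.

[5] P. Yaskov, The necessary and sufficient conditions in the Marchenko–Pastur theorem, arXiv:1511.02711.

[6] M. E. A. Seddik, C. Louart, M. Tamaazousti, R. Couillet, Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures, ICML, 2020.

[7] Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborová, Universality laws for Gaussian mixtures in generalized linear models, arXiv:2302.08933.

[8] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz, When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling, arXiv:2512.03325.

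[9] A. Frieze, R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19 (1999).

[10] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, arXiv:1811.11530.

[11] D. Conlon, J. Fox, Bounds for graph regularity and removal lemmas, *Geom. Funct. Anal.* 22 (2012).

[12] R. M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica* 37 (1969).

[13] S. Bravyi, Lagrangian representation for fermionic linear optics, *Quantum Inf. Comput.* 5 (2005).

[14] M. Oszmaniec, N. Dangniam, M. E. S. Morales, Z. Zimborás, Fermion sampling: a robust quantum computational advantage scheme using fermionic linear optics and magic input states, *PRX Quantum* 3 (2022).

[15] A. Nayak, Optimal lower bounds for quantum automata and random access codes, FOCS, 1999.
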